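\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\as}{{a_\star}}

\title{Dominant Arm Identification with a Single Confidence Band:\\
A Counterexample and a Short Proof of the Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dominant arm identification ranks $K$ arms by integrating the lower envelope
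of all reward distribution functions against each arm's own distribution.
The main theorem of \citet{sim2026} states that the top arm can be found with
$\tilde O(K+H)$ pulls, where $H$ is the sum of the inverse squared gaps.
That theorem cannot be proved as stated: we show that it is false, for their
algorithm and for every other. We then give a one-page proof of a corrected
bound, $\tilde O(K\kappa^2+H)$, for arbitrary reward distributions. Here
$\kappa$ is the largest ratio of an arm's total variation distance from the
dominant arm to its gap. The proof analyzes a simpler algorithm, which does
not need to know $\kappa$, and the only concentration result it uses is the
Dvoretzky--Kiefer--Wolfowitz inequality. A lower bound matches both terms up
to a logarithm. The bound originally claimed follows whenever
$K\kappa^2=O(H)$, for instance on every continuous family with monotone
likelihood ratio.
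\end{abstract}

\section{Introduction}

A learner who must choose among noisy options usually saves samples by
abandoning the poor ones early. When arms are ranked by their means, an arm
with gap $\Delta_a$ can be abandoned after roughly $\Delta_a^{-2}$ pulls
\citep{evendar2006}, because it has no bearing on how the other arms compare.

\citet{sim2026} rank arms by the dominance score $D_a=\EE[G(R_a)]$, where
$R_a$ is a reward of arm $a$ and $G=\min_kF_k$ is the lower envelope of the
cumulative distribution functions (CDFs). Their main theorem asserts that the
classical rate still holds. The argument passes through recycled samples,
matrix concentration and a doubly robust estimator, which are meant to learn
the CDFs of arms that are no longer being pulled.

However, a poor arm can determine part of $G$, and can thereby decide which of
two good arms wins. Suppose that the runner-up has a gap of order $K^{-1/2}$
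and that the remaining $K-2$ arms have constant gaps. The claimed bound is
then $O(K\log K)$. We construct such an instance in which a change of order
$K^{-1/2}$ to any one poor arm changes the winner. Each poor arm must be
pulled $\Omega(K)$ times, so every correct algorithm needs $\Omega(K^2)$ pulls.

What has to be determined is how accurately $G$ must be known. The gap of arm
$a$ is $\int G\,d(P_\as-P_a)$, so a uniform error $\varepsilon$ in $G$ moves
it by at most $2\varepsilon\,\TV(P_\as,P_a)$. Once this is at most half of the
gap for every $a$, ordinary elimination does the rest. Our proof consists of
this observation and a count of pulls.

This paper makes three contributions.
\begin{itemize}
\item We prove a lower bound (Theorem~\ref{thm:lower}) which shows that no
algorithm satisfies the main theorem of \citet{sim2026}
(Corollary~\ref{cor:false}). Appendix~\ref{app:error} locates the faulty step
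in their proof.
\item We prove a corrected theorem with no assumption on the reward
distributions (Theorem~\ref{thm:upper}). It uses plain empirical CDFs, and
needs no mixing, recycling, importance weights or matrix inequalities.
\item We recover the exact expression claimed by \citet{sim2026}, with their
absolute constant replaced by $700+64K\kappa^2/H$
(Corollary~\ref{cor:recover}), and show that this order of growth is necessary.
\end{itemize}

\section{Related Work}

The closest work is \citet{sim2026}, which introduced the score and the
problem. That paper also notes that the error in the envelope is controlled by
the largest CDF error, and it uses piecewise uniform rewards for a lower bound,
as we do. We know of no other proof or correction of its main theorem.

Elimination with a union bound over sample sizes is due to
\citet{evendar2006}. \citet{tranthanh2014} treat scores that are known
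functionals of an arm's own distribution. \citet{szorenyi2015} and
\citet{howard2022} use confidence bounds on CDFs to compare quantiles. In
these problems, unlike ours, an arm's score does not involve the other arms.

Two of our design choices are familiar from linear bandits
\citep{soare2014}: estimating differences of scores, and continuing to pull
arms known to be suboptimal. Preferring one distribution to another only when
it wins for every utility function in an uncertainty set is a standard device
in robust decision making \citep[e.g.,][]{armbruster2015}. Our lower bound uses
the change-of-measure method of \citet{kaufmann2016}.

\section{Problem Formulation}

An instance $\nu=(P_1,\dots,P_K)$ consists of $K\ge2$ distributions on $\RR$
with CDFs $F_k(x)=P_k((-\infty,x])$. Each pull of arm $k$ gives an independent
draw from $P_k$. An algorithm, possibly randomized, pulls arms adaptively,
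stops after $\tau$ pulls and returns an arm $\hat a$.

\begin{definition}[Dominance score; \citealp{sim2026}]
The score of arm $a$ is $D_a:=\int G\,dP_a$, where $G:=\min_{k\in[K]}F_k$.
\end{definition}

As in that paper, every instance is assumed to have a unique maximizer $\as$,
the dominant arm. Write
\[
\Delta_a:=D_\as-D_a,\qquad \Delta_{\min}:=\min_{a\ne\as}\Delta_a,\qquad
H:=\sum_{a\ne\as}\Delta_a^{-2}.
\]
Theorem~10 of \citet{sim2026} asserts that there is an absolute constant $C$
such that, for every instance and every $\delta\in(0,1)$, their algorithm
\texttt{DRDSE} identifies $\as$ and, with probability at least $1-21\delta$,
uses at most
\begin{equation}\label{eq:claim}
B(C):=64K\log\frac{16K\sqrt K}{e\sqrt\delta}
+4CH\log\frac{CH\sqrt K}{e\sqrt\delta}
\end{equation}
pulls. The following quantity is missing from this bound. Let
$\TV(P,Q):=\sup_S|P(S)-Q(S)|$, with the supremum over Borel sets.

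\begin{definition}[Envelope sensitivity]
$\displaystyle\kappa:=\max_{a\ne\as}\frac{\TV(P_\as,P_a)}{\Delta_a}$.
\end{definition}

Since $0\le G\le1$, we have $\Delta_a\le\TV(P_\as,P_a)\le1$. Hence
\begin{equation}\label{eq:range}
1\le\kappa^2\le\Delta_{\min}^{-2}\le H
\qquad\text{and}\qquad H\ge K-1\ge K/2 .
\end{equation}

Call an algorithm \emph{$\alpha$-correct} if it returns a wrong arm with
probability at most $\alpha$ on every instance whose rewards have densities on
$[0,1]$.

\begin{theorem}[Sample Complexity Lower Bound]\label{thm:lower}
Let $K\ge3$, $0<\Delta_2\le\dots\le\Delta_K\le1/50$ and
$50\le\kappa\le1/(5\Delta_2)$. There is an instance $\nu$ with densities on
$[0,1]$, dominant arm $1$, gaps $\Delta_2,\dots,\Delta_K$ and sensitivity
$\kappa$ that has the following property. If $\alpha\in(0,1/4)$ and an
$\alpha$-correct algorithm satisfies $\PP_\nu(\tau\le T)\ge3/4$, then
\[
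T\ge\frac{(K-2)\kappa^2+H}{2200}\,\log\frac1{4\alpha}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It rules out the claimed theorem
even if correctness and the sample bound are each allowed to fail with
probability $21\delta$.

\begin{corollary}[Failure of the Claimed Bound]\label{cor:false}
Fix $C>0$ and $\delta\in(0,1/84)$. For every sufficiently large $K$ there is
an instance on which every $21\delta$-correct algorithm has
$\PP(\tau>B(C))>1/4>21\delta$.
\end{corollary}

\begin{proof}
For $K\ge25$, apply Theorem~\ref{thm:lower} with $\alpha=21\delta$ and
\[
\Delta_2=\frac1{50\sqrt K},\qquad \Delta_3=\dots=\Delta_K=\frac1{50},\qquad
\kappa=10\sqrt K .
\]
Then $H<5000K$, so $B(C)=O(K\log K)$. But $\PP_\nu(\tau\le B(C))\ge3/4$ would
require $B(C)\ge\frac{K(K-2)}{22}\log\frac1{84\delta}$, which fails for large
$K$.
\end{proof}

\section{Proposed Estimation Procedure}

We place one confidence band around the envelope, and compare two arms using
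every monotone function in that band.

\subsection{Distribution Estimation}

Fix $\delta\in(0,1)$. At any point of a run, let $N_k\ge1$ be the number of
pulls of arm $k$, and let $\widehat P_k$ and $\widehat F_k$ be the empirical
distribution and CDF of its rewards. Set
\[
r(n):=\sqrt{\frac{\log(4Kn^2/\delta)}{2n}} .
\]
This function decreases on $[1,\infty)$ because $4K/\delta>e^2$. We say that
the estimates are \emph{accurate} if
\begin{equation}\label{eq:accurate}
\|\widehat F_k-F_k\|_\infty\le r(N_k)\qquad\text{for all }k\in[K].
\end{equation}
Accuracy controls the integrals of all monotone functions at once, including
functions chosen after seeing the data.

\begin{lemma}[Monotone Integrals]\label{lem:monotone}
If \eqref{eq:accurate} holds, then
$|\int g\,d\widehat P_k-\int g\,dP_k|\le r(N_k)$ for every $k$ and every
nondecreasing $g:\RR\to[0,1]$.
\end{lemma}

\begin{proof}
The difference equals $\int_0^1\big(\widehat P_k(g>u)-P_k(g>u)\big)\,du$. Each
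set $\{g>u\}$ has the form $\emptyset$, $\RR$, $(x,\infty)$ or $[x,\infty)$.
By \eqref{eq:accurate}, with a left limit in the last case, the integrand is
at most $r(N_k)$ in absolute value.
\end{proof}

\subsection{Dominance Score Comparison}

Let $m:=\min_kN_k$ and $\widehat G:=\min_k\widehat F_k$, and define the band
\[
\Bcal:=\big\{g:\RR\to[0,1]\text{ nondecreasing}:\
\|g-\widehat G\|_\infty\le r(m)\big\}.
\]
We say that arm $a$ \emph{beats} arm $b$ if
\begin{equation}\label{eq:beats}
\int g\,d\widehat P_a-\int g\,d\widehat P_b>r(N_a)+r(N_b)
\qquad\text{for every }g\in\Bcal .
\end{equation}

\begin{lemma}[Comparison Bound]\label{lem:compare}
Suppose that \eqref{eq:accurate} holds.
\begin{enumerate}
\item[(i)] No arm beats $\as$.
\item[(ii)] If $b\ne\as$, $r(m)\le1/(8\kappa)$ and
$r(\min\{N_\as,N_b\})<\Delta_b/8$, then $\as$ beats $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have
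$\|\widehat G-G\|_\infty\le\max_k\|\widehat F_k-F_k\|_\infty\le r(m)$, so
$G\in\Bcal$. If $a$ beats $b$, then \eqref{eq:beats} with $g=G$ and
Lemma~\ref{lem:monotone} give $D_a>D_b$. This proves (i).

For (ii), every $g\in\Bcal$ has $\|g-G\|_\infty\le2r(m)\le1/(4\kappa)$, so
\[
\int g\,d(P_\as-P_b)\ \ge\ \Delta_b-2\|g-G\|_\infty\TV(P_\as,P_b)
\ \ge\ \frac{\Delta_b}2 .
\]
Put $s:=r(N_\as)+r(N_b)<\Delta_b/4$. Lemma~\ref{lem:monotone} gives
$\int g\,d(\widehat P_\as-\widehat P_b)\ge\Delta_b/2-s>s$.
\end{proof}

The test \eqref{eq:beats} is a finite linear program in the values $g_i$ of
$g$ at the observed rewards $x_i$. Indeed, values that satisfy the constraints
of $\Bcal$ at these points extend to a member of $\Bcal$ through
$g(x)=\max\{0,\ \widehat G(x)-r(m),\ \max_{x_i\le x}g_i\}$.

\section{Proposed Algorithm}

\subsection{Band Elimination Algorithm}

Algorithm~\ref{alg:band} alternates between two kinds of pulls. Active pulls
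separate the remaining candidates, and exploration pulls narrow the band. Its
only input is $\delta$.

\begin{algorithm}[ht]
\caption{Band Elimination}\label{alg:band}
\begin{algorithmic}
\STATE \textbf{Input:} $\delta\in(0,1)$.
\STATE Pull each arm once and set $\Acal\gets[K]$.
\LOOP
\STATE Remove from $\Acal$ every arm that is beaten by some arm of $[K]$.
\STATE If $|\Acal|\le1$, stop and return its element (arm $1$ if $\Acal$ is
empty).
\STATE \emph{Active pull:} pull an arm that minimizes $N_a$ over $a\in\Acal$.
\STATE \emph{Exploration pull:} pull an arm that minimizes $N_k$ over
$k\in[K]$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Sample Complexity for Dominant Arm Identification]
\label{thm:upper}
On every instance and for every $\delta\in(0,1)$, Algorithm~\ref{alg:band}
stops almost surely. With probability at least $1-\delta$, it returns $\as$
and
\[
\tau\le256\,(K\kappa^2+2H)\log\frac{256H\sqrt K}{\sqrt\delta}.
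\]
\end{theorem}

Given Lemma~\ref{lem:compare}, it remains only to count pulls, which is done
in Appendix~\ref{app:upper}. For all gaps and sensitivities covered by
Theorem~\ref{thm:lower}, this bound is optimal in the worst case up to the
logarithm, and up to an absolute constant as $\delta\to0$.

\subsection{Recovering the Claimed Bound}

\begin{corollary}\label{cor:recover}
With probability at least $1-\delta$, Algorithm~\ref{alg:band} returns $\as$
within $B(C)$ pulls, where $B$ is defined in \eqref{eq:claim} and
\[
C=700+\frac{64K\kappa^2}{H}\ \le\ 700+\min\{64K,\ 128\kappa^2\}.
\]
\end{corollary}

\begin{proof}
The first term of $B(C)$ is positive, $4CH\ge256(K\kappa^2+2H)$, and
$C/e\ge256$. The bound on $C$ follows from \eqref{eq:range}.
\end{proof}

The growth of $C$ with $K\kappa^2/H$ cannot be avoided. Suppose that, on an
instance from Theorem~\ref{thm:lower}, a fixed $C$ has the following property:
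for every small $\delta$, some $21\delta$-correct algorithm stops within
$B(C)$ pulls with probability at least $1-21\delta$. As $\delta\to0$, we have
$B(C)=(32K+2CH)\log(1/\delta)+O(1)$. Theorem~\ref{thm:lower} and
$H\ge2500(K-1)$ then give
\[
C\ge\frac{(K-2)\kappa^2}{4400H}-\frac1{100}.
\]
On the instances of Corollary~\ref{cor:false}, the right side is linear in $K$.

\section{Examples}

The sensitivity is bounded in many standard models, whatever the gaps and the
number of arms. The next lemma is proved in Appendix~\ref{app:mlr}.

\begin{lemma}[Monotone Likelihood Ratio]\label{lem:mlr}
If $F_\as$ is continuous and every $P_a$ has a nonincreasing density with
respect to $P_\as$, then $\kappa\le2$.
\end{lemma}

On all such instances, Algorithm~\ref{alg:band} achieves the claimed bound
\eqref{eq:claim} with the absolute constant $C=1212$.

\paragraph{Gaussian Bandit Setting}
For Gaussian arms with a common variance, the envelope is the CDF of the arm
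with the largest mean, and this arm is dominant. The likelihood ratio of any
other arm against it is decreasing, so Lemma~\ref{lem:mlr} applies.

\paragraph{Two-Interval Setting}
The lower bound of \citet{sim2026} uses the arms
$(1-p_a)\,\mathrm{Unif}[0,1]+p_a\,\mathrm{Unif}[1,2]$. The arm with the
largest $p_a$ is dominant, and Lemma~\ref{lem:mlr} applies again. The cost of
learning the envelope is therefore invisible on that family.

\appendix

\section{Missing Proofs}

\subsection{Proof of the Lower Bound (Theorem~\ref{thm:lower})}
\label{app:lower}

\paragraph{Step 1. The hard instance.}
For $j\in\{1,2,4\}$, let $\phi_j(x):=\max\{0,\tfrac15-|x-\tfrac j5|\}$. This
tent has slopes $\pm1$, support $[\frac{j-1}5,\frac{j+1}5]$ and area
$\frac1{25}$. Integration by parts gives $\int_0^1x\phi_j'(x)\,dx=-\frac1{25}$.
Put $\Delta_1:=0$ and
\[
c_a:=\tfrac52(\kappa-5)\Delta_2+25\Delta_a\qquad(a\in[K]).
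\]
The hypotheses give $\Delta_2<c_1<\frac12$ and $c_a<1$ for all $a$. For
$x\in[0,1]$, define
\[
F_2(x):=x+c_2\phi_1(x),\qquad F_a(x):=x+c_a\phi_4(x)\quad(a\ne2).
\]
These are CDFs with positive densities on $[0,1]$. The supports of $\phi_1$
and $\phi_4$ are disjoint, so $G(x)=x$ and $D_a=\frac12-\frac{c_a}{25}$. Thus
arm $1$ is dominant and the gaps are as prescribed. So is the sensitivity,
since
\[
\TV(P_1,P_2)=\frac{c_1+c_2}5=\kappa\Delta_2,\qquad
\TV(P_1,P_a)=\frac{c_a-c_1}5=5\Delta_a\quad(a\ge3).
\]

We next build alternatives $\tilde\nu$ that differ from $\nu$ in one arm $k$,
whose CDF is lowered by $\eta\phi_j$ for some $\eta>0$ and some $j$. In each
case the new density $\tilde f_k$ is at least $\frac12$ on the support of
$\phi_j$, which has length $\frac25$. Writing $f_k$ for the old density and
using $\KL\le\chi^2$, we get
\begin{equation}\label{eq:kl}
\KL(P_k\|\tilde P_k)\le\int_0^1\frac{(f_k-\tilde f_k)^2}{\tilde f_k}\,dx
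\le\frac45\eta^2 .
\end{equation}

\paragraph{Step 2. Alternatives that move the envelope.}
Fix $k\ge3$ and $\eta\in[20/\kappa,25/\kappa]$, so that $\eta\le\frac12$. Set
$\tilde F_k:=F_k-\eta\phi_2$, whose density is $1\pm\eta$ on the support of
$\phi_2$. The new envelope is $x-\eta\phi_2(x)$. It is attained by arm $k$ on
$[0,\frac35]$ and by arm $2$ on $[\frac35,1]$.

Arm $2$ has density $1-c_2$ on the left half of the support of $\phi_2$, and
density $1$ on the right half. Every arm $a\notin\{2,k\}$ has density $1$ on
both halves. Therefore
\[
\tilde D_2=D_2-\frac\eta{25}+\frac{\eta c_2}{50},\qquad
\tilde D_a=D_a-\frac\eta{25}\quad(a\notin\{2,k\}).
\]
For arm $k$, since $\int\phi_2\phi_2'=\int\phi_2\phi_4'=0$,
\[
\tilde D_k=\int_0^1(x-\eta\phi_2)(1+c_k\phi_4'-\eta\phi_2')\,dx
=D_k+\frac\eta{25}-\frac\eta{25}=D_k .
\]
As $c_2=\frac52(\kappa+5)\Delta_2$, we have
\[
\tilde D_2-\tilde D_1=\Big(\frac{\eta(\kappa+5)}{20}-1\Big)\Delta_2>0 .
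\]
Hence arm $2$ strictly outscores every arm outside $\{2,k\}$. The difference
$\tilde D_2-\tilde D_k$ is a nonconstant affine function of $\eta$, so we can
choose $\eta$ to make it nonzero. Then $\tilde\nu$ has a unique dominant arm,
and it is not arm $1$. By \eqref{eq:kl},
$\KL(P_k\|\tilde P_k)\le500/\kappa^2$.

\paragraph{Step 3. Alternatives that keep the envelope.}
Fix $k\ge2$ and replace $c_k$ by $c_1-\Delta_2\in(0,\frac12)$. The envelope is
still $x$, and arm $k$ now has the smallest coefficient, so it is the unique
dominant arm. Here $\eta=25\Delta_k+\Delta_2\le26\Delta_k$, and \eqref{eq:kl}
gives $\KL(P_k\|\tilde P_k)\le550\Delta_k^2$.

\paragraph{Step 4. Change of measure.}
Let $\sigma:=\min\{\tau,\lfloor T\rfloor\}$, and let $n_k$ be the expected
number of pulls of arm $k$ up to time $\sigma$ under $\nu$. Then
$\sum_kn_k\le T$. The event $E:=\{\tau\le T,\ \hat a=1\}$ is determined by time
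$\sigma$. It has probability $p\ge\frac34-\alpha\ge\frac12$ under $\nu$, and
probability $q\le\alpha$ under each alternative above. Put
$L:=\log\frac1{4\alpha}$. Since binary entropy is at most $\log2$,
Lemma~\ref{lem:change} gives
\[
n_k\KL(P_k\|\tilde P_k)\ge p\log\frac1q-\log2\ge\frac L2 .
\]
By Step~2, $n_k\ge\kappa^2L/1000$ for every $k\ge3$. By Step~3,
$n_k\ge L/(1100\Delta_k^2)$ for every $k\ge2$. Summing over $k$ yields
$T\ge(K-2)\kappa^2L/1000$ and $T\ge HL/1100$. Averaging these two bounds
proves the theorem. \qed

\subsection{Proof of the Upper Bound (Theorem~\ref{thm:upper})}
\label{app:upper}

\paragraph{Step 1. Correctness and termination.}
Draw an infinite i.i.d.\ sequence of rewards for each arm in advance. By
Lemma~\ref{lem:dkw}, the empirical CDF of the first $n$ rewards of arm $k$ is
farther than $r(n)$ from $F_k$ with probability at most $\delta/(2Kn^2)$. The
sum of these probabilities over $k$ and $n$ is less than $\delta$. So with
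probability at least $1-\delta$, \eqref{eq:accurate} holds throughout the run.
On that event, $\as$ is never removed, by Lemma~\ref{lem:compare}(i).

By the Borel--Cantelli lemma, almost surely only finitely many of these
deviations occur. In a run that never stopped, the exploration pulls would
send $m$ to infinity. Lemma~\ref{lem:compare}(ii) would then eventually remove
every $b\ne\as$, a contradiction. So the algorithm stops almost surely.

\paragraph{Step 2. Counting pulls.}
Assume that \eqref{eq:accurate} holds throughout. For $x\in(0,1]$, let $n(x)$
be the least positive integer $n$ with $r(n)<x/8$. Each exploration pull goes
to a least-pulled arm, so $m\ge n(1/\kappa)$ after $K(n(1/\kappa)-1)$
iterations of the loop.

Consider a later iteration whose active pull goes to arm $a$. If $a\ne\as$,
let $b:=a$. Otherwise let $b$ be any other active arm. In both cases
$N_a=\min\{N_\as,N_b\}$, and $b$ has just survived the test.
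Lemma~\ref{lem:compare}(ii) therefore forces $N_a<n(\Delta_b)$. So each
$a\ne\as$ receives at most $n(\Delta_a)$ of these later active pulls, and
$\as$ receives at most $n(\Delta_{\min})$. There are $K$ initial pulls and two
pulls per completed iteration, which gives
\begin{equation}\label{eq:count}
\tau\le2K\,n(1/\kappa)+4\sum_{a\ne\as}n(\Delta_a).
\end{equation}

\paragraph{Step 3. Solving for $n(x)$.}
With $y:=32/x^2$, the condition $r(n)<x/8$ reads $y\log(4Kn^2/\delta)<n$. The
tangent bound $\log n\le\log(4y)+\frac n{4y}-1$ gives
\[
y\log\frac{4Kn^2}\delta\le y\log\frac{64Ky^2}\delta+\frac n2-2y .
\]
The right side is less than $n$ when
$n=\lfloor2y\log(64Ky^2/\delta)\rfloor$. Hence
\[
n(x)\le\frac{128}{x^2}\log\frac{256\sqrt K}{x^2\sqrt\delta}.
\]
Substitute this into \eqref{eq:count}, and use $\kappa^2\le H$ and
$\Delta_a^{-2}\le H$ inside the logarithms. \qed

\subsection{Proof of the Sensitivity Bound (Lemma~\ref{lem:mlr})}
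\label{app:mlr}

Write $F:=F_\as$, let $F^{-1}$ be its quantile function, and let $\ell_a$ be
the nonincreasing density of $P_a$ with respect to $P_\as$. The function
\[
h_a(u):=\int_0^u\big(\ell_a(F^{-1}(v))-1\big)\,dv
\]
is concave and vanishes at $0$ and $1$, so it is nonnegative. Since
$F_a-F=h_a\circ F$ for every $a$, we have $G=F$. Continuity of $F$ gives
$F(F^{-1}(u))=u$, and so
\[
\Delta_a=-\int_0^1u\,h_a'(u)\,du=\int_0^1h_a(u)\,du,\qquad
\TV(P_\as,P_a)=\int_0^1\max\{h_a'(u),0\}\,du=\max h_a .
\]
By concavity, the region under $h_a$ contains a triangle with base $1$ and
height $\max h_a$. Thus $\Delta_a\ge\frac12\TV(P_\as,P_a)$. \qed

\section{The Faulty Step in the Earlier Proof}\label{app:error}

This section uses the notation of \citet{sim2026}, and none of our results
depends on it. In round $s$, their estimator draws pseudo-actions until one
equals the pulled arm $a_s$, and $\tilde a_s(\tau_s)$ denotes that matching
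draw. The proofs of their importance weighting bound and of their Theorem~6
give the event $\tilde a_s(\tau_s)=a_s$ conditional probability $1/2$. By
construction this event is certain, so its conditional probability is $1$
given any $\sigma$-algebra. In particular, the variables $U_{k,s}$, which are
treated as centered, equal $1$ whenever $k\ne a_s$. The rate claimed for
unpulled arms in their Corollary~7 rests on this step.

The consequence is already visible in their Lemma~4, which asserts that
$\tilde V_t\succeq(t/6)I_K$ with high probability for large $t$. The matrix
$\tilde V_t$ is a sum of $t$ terms $wxx^\top$ with $w\le2$ and
$\|x\|_2\le1+\sqrt3$, so its trace is less than $15t$. For $K\ge90$, its
smallest eigenvalue is therefore always less than $t/6$.

\section{Technical Lemmas}

\begin{lemma}[Dvoretzky--Kiefer--Wolfowitz inequality; \citealp{massart1990}]
\label{lem:dkw}
If $\widehat F$ is the empirical CDF of $n$ i.i.d.\ real random variables with
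CDF $F$, then
$\PP(\|\widehat F-F\|_\infty>\varepsilon)\le2e^{-2n\varepsilon^2}$ for every
$\varepsilon>0$.
\end{lemma}

\begin{lemma}[Change of measure; Lemma~1 in \citealp{kaufmann2016}]
\label{lem:change}
Let $\nu=(P_k)$ and $\tilde\nu=(\tilde P_k)$ be instances such that $P_k$ and
$\tilde P_k$ are mutually absolutely continuous for every $k$. Fix an
algorithm, an almost surely finite stopping time $\sigma$, and an event $E$
determined by time $\sigma$. Let $N_k(\sigma)$ be the number of pulls of arm
$k$ up to time $\sigma$, and put $p=\PP_\nu(E)$ and $q=\PP_{\tilde\nu}(E)$.
Then
\[
\sum_{k=1}^K\EE_\nu[N_k(\sigma)]\,\KL(P_k\|\tilde P_k)\ge
p\log\frac pq+(1-p)\log\frac{1-p}{1-q}.
\]
\end{lemma}

\section{Limitations}

\begin{enumerate}
\item Theorem~\ref{thm:upper} is not the statement of \citet{sim2026}. It has
the extra factor $\kappa^2$, which Theorem~\ref{thm:lower} shows to be
necessary, and it concerns Algorithm~\ref{alg:band}. We make no claim about
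how \texttt{DRDSE} behaves on restricted classes of instances.
\item The upper and lower bounds match in the worst case over instances with
given gaps and sensitivity, within the ranges of Theorem~\ref{thm:lower}. A
particular instance may be easier. We have not optimized the constants or the
logarithm.
\end{enumerate}

\end{document}
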